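# Selecting among Clayton, Gumbel, Frank and Gaussian Copulas without Modeling Their Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A time-varying mixture copula describes the pattern of dependence by its weights and the level of dependence by its parameters. Existing selection theory takes the levels to be constant or smooth in time. We remove this requirement for bivariate mixtures of Clayton, Gumbel, Frank and Gaussian copulas with unknown, continuous, time-invariant margins. We first show that arbitrary mixtures of these families, finite or not, are identified. We then let the weights and levels be any predictable processes, with the levels in fixed compact ranges. From $T$ observations, a rank-based procedure without tuning parameters excludes every absent family. For any $\eta>0$, it selects every family whose average strength (weight times a power of the level) is at least $T^{-1/2+\eta}$, and it estimates that strength with vanishing relative error. The exponent $1/2$ is optimal even for constant, known levels. When the levels also stay away from independence, the weights can be estimated at a polynomial rate, but not at a nearly parametric one.

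*Key words and phrases:* Analytic Continuation; Copula Selection; Dynamic Copula; Identification; Minimax Rate; Mixture Copula.

## 1. Introduction

Copulas separate the dependence between two series from their marginal behavior, and the standard families express different economic stories. The Clayton copula describes joint crashes, the Gumbel copula describes joint booms, and the Frank and Gaussian copulas describe symmetric co-movement without tail dependence. Mixture copulas let the data choose among these patterns. Hu (2006) uses them for international equity markets, and Cai and Wang (2014) select their components by penalized likelihood.

Dependence also changes over time, and there is little agreement on how. The copula parameter has been driven by past observations (Patton, 2006; Creal, Koopman and Lucas, 2013), by a latent autoregression (Hafner and Manner, 2012), by regimes (Chollete, Heinen and Valdesogo, 2009), and by a smooth trend (Hafner and Reznikova, 2010). Yang, Cai, Hafner and Liu (2022) bring time variation and selection together. Their weights and dependence parameters are smooth deterministic functions of time. Assuming identification, they obtain an oracle property for a penalized local likelihood. In their stock market data, Clayton and Frank are retained and Gumbel is discarded.

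Such a finding concerns the pattern of dependence, yet it rests on a model for the level. Unmodeled movement in the level changes the shape of the observed copula. For example, a randomly varying correlation thickens the joint tails of a Gaussian copula (Manner and Segers, 2011). The underlying question is therefore whether one family, with suitably erratic parameters, can imitate another.

The closest result is due to Liu (2026), who proves that any *finitely many* Clayton, Gumbel, Frank and Gaussian copulas are linearly independent, in every dimension. He deduces that absent families lose their posterior weight under i.i.d. sampling, without a rate. Unrestricted dynamics, however, produce mixtures with unboundedly many components. Finite identifiability does not carry over to these in general, as normal location-scale mixtures show (Teicher, 1960). Moreover, recovering a general mixing distribution is a severely ill-posed problem, so identification alone says little about selection.

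In this paper, we answer the question for these four families in the bivariate case. Arbitrary mixtures are identified over the full parameter ranges (Theorem 1). Our main result is that, on compact ranges, the ill-posedness is confined within each family: the families are separated from one another with almost Lipschitz stability (Theorem 2). Consequently, if the margins are time-invariant, selection under unknown dynamics has the same optimal exponent as selection with constant, known levels (Theorems 3 and 4). Estimating the weights to small absolute error is strictly harder (Theorem 5).

Several ingredients are classical. Treating incidental parameters through a mixing distribution goes back to Kiefer and Wolfowitz (1956), and eliminating it by linear restrictions is the functional differencing of Bonhomme (2012). Our estimator is of the minimum distance type of Deely and Kruse (1968), and our selection rule follows the one-sided inference of Donoho (1988). Liu (2026) also separates families by their boundary behavior. Approximating boundary limits directly, however, loses a power of $T$. The new device here is to continue the difference of two mixtures analytically once around a corner of the unit square, which loses an arbitrarily small power.

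Section 2 presents the model, the procedure and the main theorems. Section 3 examines their sharpness, and Section 4 concludes. All proofs are in the Supplementary Materials below.

## 2. Mixture Copula Models with Unspecified Dynamics

### 2.1 Model setup

Put $x=-\log u$ and $y=-\log v$. The candidate families $f\in\{\mathrm{Cl},\mathrm{Gu},\mathrm{Fr},\mathrm{Ga}\}$ are

$$
\begin{aligned}
C_{\mathrm{Cl},\theta}(u,v)&=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}, &&\theta\ge0,\\
C_{\mathrm{Gu},\theta}(u,v)&=\exp\{-(x^\gamma+y^\gamma)^{1/\gamma}\},\quad \gamma=1+\theta, &&\theta\ge0,\\
C_{\mathrm{Fr},\theta}(u,v)&=-\frac1\theta\log\Big\{1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\Big\}, &&\theta\in\mathbb R,\\
C_{\mathrm{Ga},\theta}(u,v)&=\Phi_\theta\{\Phi^{-1}(u),\Phi^{-1}(v)\}, &&|\theta|<1,
\end{aligned}
$$

where $\Phi_\theta$ is the standard bivariate normal distribution function with correlation $\theta$; see Joe (2014). In each family, the level $\theta=0$ gives the independence copula $\Pi(u,v)=uv$.

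A *mixing measure* $\mu=(\mu_f)$ consists of four nonnegative measures on these ranges, with total mass one. Its copula is

$$C_\mu=\sum_f\int C_{f,\theta}\,d\mu_f(\theta),$$

and the weight $\lambda_f(\mu)$ is the mass of $\mu_f$.

**Theorem 1.** *(Identification). Let $\nu_{\mathrm{Cl}}$ and $\nu_{\mathrm{Gu}}$ be finite signed measures on $(0,\infty)$, $\nu_{\mathrm{Fr}}$ one on $\mathbb R$, and $\nu_{\mathrm{Ga}}$ one on $(-1,1)\setminus\{0\}$. If $\sum_f\int C_{f,\theta}\,d\nu_f=0$ on $[0,1]^2$, then all four measures vanish. Thus $C_\mu$ determines $\mu$, except for the family label attached to mass at independence.*

We observe $Y_i=(Y_{1i},Y_{2i})$ for $i=1,\dots,T$, with $T\ge2$, adapted to a filtration $(\mathcal F_i)$. We use the following conditions.

**(A1)** Given $\mathcal F_{i-1}$, $Y_i$ has distribution function $C_{\mu_i}\{F_1(\cdot),F_2(\cdot)\}$. Here $\mu_i$ is an $\mathcal F_{i-1}$-measurable mixing measure, and $F_1,F_2$ are fixed, unknown, continuous distribution functions.

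**(A2)** All mixing measures, true or fitted, are supported on $\Theta_{\mathrm{Cl}}=\Theta_{\mathrm{Gu}}=[0,b]$, $\Theta_{\mathrm{Fr}}=[-b,b]$ and $\Theta_{\mathrm{Ga}}=[-\rho,\rho]$, for given $0<b<\infty$ and $0<\rho<1$.

**Remark 1.** The specification of Yang et al. (2022) corresponds to $\mu_{f,i}$ placing mass $\lambda_f(i/T)$ at $\theta_f(i/T)$. Since the filtration may contain unobserved variables, (A1) also permits observation-driven, latent and regime-switching weights and levels. No smoothness, stationarity or mixing condition is imposed, and a family may have any number of components.

A component at level zero carries no information about its family. We therefore measure the presence of family $f$ by its *strength*

$$S_f(\mu)=\int\omega_f\,d\mu_f,\qquad \omega_{\mathrm{Cl}}(\theta)=\omega_{\mathrm{Gu}}(\theta)=\theta,\qquad \omega_{\mathrm{Fr}}(\theta)=\omega_{\mathrm{Ga}}(\theta)=\theta^2 .$$

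The square appears because small levels of opposite signs cancel to first order. If the levels stay away from zero, strength and weight are comparable. To compare two mixing measures within a family, we use

$$d_f(\mu,\mu')=\sup\Big\{\Big|\int\psi\,\omega_f\,d(\mu_f-\mu_f')\Big|:\ |\psi|\le1,\ \psi\text{ is 1-Lipschitz}\Big\}.$$

In particular, $|S_f(\mu)-S_f(\mu')|\le d_f(\mu,\mu')$.

A *period* $J$ is a nonempty set of consecutive dates. Our target is the average $\bar\mu_J=|J|^{-1}\sum_{i\in J}\mu_i$. With $\|\cdot\|$ the supremum norm on $[0,1]^2$, the procedure has three steps.

**Step 1:** Compute the ranks $R_{1i},R_{2i}$ in the full sample. Let $\hat C_J$ be the empirical distribution function of $(R_{1i},R_{2i})/(T+1)$, $i\in J$.

**Step 2:** Let $\hat\mu_J$ be any minimizer of $\|\hat C_J-C_\mu\|$. One exists by weak compactness.

**Step 3:** Put $\varepsilon_J=11(\log T/|J|)^{1/2}$. Select family $f$ in period $J$ if no $\mu$ with $S_f(\mu)=0$ satisfies $\|\hat C_J-C_\mu\|\le\varepsilon_J$.

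### 2.2 Separation of the families and copula selection

**Theorem 2.** *(Separation). Under (A2), for any $\eta,\delta\in(0,1)$ there is $K=K(\eta,\delta,b,\rho)$ such that*

$$d_f(\mu,\mu')\le\delta\,S_f(\mu)+K\,\|C_\mu-C_{\mu'}\|^{1-\eta}\tag{2.1}$$

*for all mixing measures $\mu,\mu'$ and each family $f$.*

The first term in (2.1) involves only the family under consideration. However large the other three families are, and however their levels are distributed, they enter only through the almost linear second term.

**Theorem 3.** *(Selection and Estimation). Under (A1) and (A2), for any $\eta,\delta\in(0,1)$ there is $K=K(\eta,\delta,b,\rho)$ such that, with probability at least $1-1/T$, the following hold for all periods $J$ and families $f$.*

*(a) No false selection: if $S_f(\bar\mu_J)=0$, then $f$ is not selected in $J$.*

*(b) Detection: if $S_f(\bar\mu_J)>K\varepsilon_J^{1-\eta}$, then $f$ is selected in $J$.*

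*(c) Estimation: $d_f(\bar\mu_J,\hat\mu_J)\le\delta S_f(\bar\mu_J)+K\varepsilon_J^{1-\eta}$.*

**Remark 2.** The procedure does not depend on $\eta$ or $\delta$. Take $J$ to be the full sample, and suppose $S_f(\bar\mu_J)\ge T^{-1/2+\eta}$. Then $f$ is selected with probability tending to one. Since $\delta$ is arbitrary, (c) gives

$$d_f(\bar\mu_J,\hat\mu_J)/S_f(\bar\mu_J)\to0\quad\text{in probability}.$$

Hence $S_f(\hat\mu_J)/S_f(\bar\mu_J)\to1$, and the normalized distribution of levels $\omega_f\bar\mu_{J,f}/S_f(\bar\mu_J)$ is consistently estimated in the bounded Lipschitz metric. This holds uniformly over the dynamics, even when the family generates a vanishing fraction of the data.

### 2.3 Practical issues

**A. Computation.** Steps 2 and 3 are convex problems in $\mu$. They become linear programs once the levels and the unit square are discretized. There is no bandwidth or penalty to choose.

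**B. Filtered data.** In applications, the $Y_i$ are often innovations that are replaced by residuals $\hat Y_i$, as in Chen and Fan (2006). If $\max_{k,i}|F_k(\hat Y_{ki})-F_k(Y_{ki})|\le D$, Theorem 3 holds with $\varepsilon_J+4D$ in place of $\varepsilon_J$, including in Step 3. Bounding $D$ for a particular filter is a separate matter.

**C. Constants.** Part (a) is an explicit finite-sample guarantee. The constant in (b) and (c) is not explicit and may be very large, so these parts should be read as statements about rates.

## 3. Optimality

The exponent $1/2$ cannot be improved, even when the dynamics are trivial and the level is known.

**Theorem 4.** *Fix $f$, a nonzero $\theta\in\Theta_f$ and $\eta>0$, and let $\lambda=T^{-1/2-\eta}$. The total variation distance between i.i.d. samples of size $T$ from $\Pi$ and from $(1-\lambda)\Pi+\lambda C_{f,\theta}$ tends to zero.*

To estimate the weights themselves, we keep the levels away from the point where the families meet.

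**(A3)** All mixing measures, true or fitted, are supported on $|\theta|\ge a$, for a given $0<a<\min(b,\rho)$.

**Theorem 5.** *Assume (A1)–(A3).*

*(a) There are $\kappa,K>0$, depending only on $a,b,\rho$, such that with probability at least $1-1/T$,*

$$|\lambda_f(\hat\mu_J)-\lambda_f(\bar\mu_J)|\le K\varepsilon_J^{\kappa}\quad\text{for all $f$ and $J$}.$$

*(b) There are $\kappa'<1/2$ and $c>0$ such that, for all large $T$ and every estimator $\hat\lambda$,*

$$\sup_\mu P_\mu\{|\hat\lambda-\lambda_{\mathrm{Gu}}(\mu)|\ge cT^{-\kappa'}\}\ge1/4,$$

*where $P_\mu$ denotes i.i.d. sampling from $C_\mu$.*

**Remark 3.** Applying (a) to periods of length about $T^{1/2}$ recovers Hölder continuous weight paths uniformly at a polynomial rate, with no regularity of the level paths. Part (b) shows that one cannot set $\delta=0$ in (2.1) for all $\eta$, because under (A3) weight differences are bounded by a multiple of $d_f$.

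## 4. Conclusion

For bivariate mixtures of the four standard families, with time-invariant margins and levels in compact ranges, the pattern of dependence can be learned without a model for its level. Ignorance of the dynamics costs no power of $T$ in selection. It does cost a power of $T$ in estimating the weights.

We have not determined the subpolynomial factor in the selection boundary or the optimal exponent for the weights. Extending Theorem 2 to Student and rotated copulas also remains open.

## Supplementary Materials

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ that does not depend on the mixing measures. Measures on the Gumbel family are written in the variable $\gamma=1+\theta$.

### S.1 Preliminaries

We use three standard facts.

**(F1)** Suppose a class of smooth functions on a fixed compact interval or rectangle has uniformly bounded derivatives of each order. If a member is $O(\varepsilon)$ with $\varepsilon\le1$, then each of its derivatives of fixed order is $O(\varepsilon^{1-\eta})$, for any $\eta>0$. This is the Landau–Kolmogorov inequality (DeVore and Lorentz, 1993, Chapter 2), applied in each variable.

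**(F2)** For each $\eta\in(0,1)$ there is $R>15$ with the following property. If $h$ is holomorphic and $O(1)$ on $|s-s_0|\le R$, with $s_0$ real, and is $O(\varepsilon)$ on the real diameter, then $h=O(\varepsilon^{1-\eta})$ on $|s-s_0|\le15$. This is the two-constants theorem (Ransford, 1995, Section 4.3) in each half-disk. The harmonic measure of the diameter tends to one on the smaller disk as $R\to\infty$.

**(F3)** If a compactly supported distribution $\mathcal L$ on $\mathbb R$ satisfies $\mathcal L(e^{-\theta z})=O(e^{-cz})$ as $z\to+\infty$, for some real $c$, then its support lies in $[c,\infty)$. Indeed, the Phragmén–Lindelöf principle in two quadrants extends the bound to $\operatorname{Re}z\ge0$, up to a polynomial factor. The Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1) then applies.

For $\eta\in(0,1)$, let $\mathbb A$ be the Banach algebra of Laplace transforms

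$$\psi(\gamma)=\int_{[0,\infty)}e^{-\gamma z}\,m(dz),\quad\gamma\ge1,\qquad\|\psi\|_{\mathbb A}=\int e^{-\eta z}\,|m|(dz)<\infty .$$

The functions $1$, $1/\gamma$ and $e^{-\gamma z}$ have norms $1$, $1/\eta$ and $e^{-\eta z}$. Power series that converge in $\mathbb A$ also converge pointwise.

**Lemma 1.** *Let $\sigma$ be a finite signed measure on $[1,\infty)$, let $z_0\ge0$, and put $M=\sup_{z\ge z_0}e^{\eta z}|\int e^{-\gamma z}d\sigma|$.*

*(i) For $\psi\in\mathbb A$ and $z\ge z_0$, we have $|\int e^{-\gamma z}\psi\,d\sigma|\le Me^{-\eta z}\|\psi\|_{\mathbb A}$.*

*(ii) If $\|\psi_z-1\|_{\mathbb A}\le1/2$ for all $z\ge z_0$, then $M\le2\sup_{z\ge z_0}e^{\eta z}|\int e^{-\gamma z}\psi_z\,d\sigma|$.*

*Proof.* Since $\gamma\ge1>\eta$, $M$ is finite. Part (i) follows from Fubini's theorem. For (ii), write $1=\psi_z-(\psi_z-1)$. By (i), the second term contributes at most $M/2$. ∎

**Lemma 2.** *For each $R$, the function $\xi(s)=\Phi^{-1}\{\exp(-e^{-s})\}$ extends holomorphically to a half-strip $\{\operatorname{Re}s>s_*,\ |\operatorname{Im}s|<R+1\}$. Uniformly there, as $\operatorname{Re}s\to\infty$,*

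$$\xi(s)^2=2s-\log(4\pi s)+o(1),\qquad(\xi^2)'(s)=2-1/s+o(1/s).$$

*Proof.* By the complex expansion of Mills' ratio (Olver, 1974, Chapter 3),

$$g(\zeta):=-\log\{1-\Phi(\sqrt{2\zeta})\}-\zeta=\tfrac12\log(4\pi\zeta)+O(1/\zeta)$$

is holomorphic for large $\operatorname{Re}\zeta$. Cauchy's estimate gives $g'(\zeta)=1/(2\zeta)+O(\zeta^{-2})$ for $|\arg\zeta|\le\pi/4$.

The equation for $\zeta=\xi^2/2$ is $\zeta=\ell(s)-g(\zeta)$, where $\ell(s)=-\log\{1-\exp(-e^{-s})\}=s+O(e^{-s})$. For large $\operatorname{Re}s$, its right side is a contraction of the disk $|\zeta-s|\le\log|s|$. The fixed point is holomorphic in $s$ and real for real $s$. Substitution and implicit differentiation give the two expansions. ∎

### S.2 Proof of Theorem 1

We take three boundary limits. Each ratio below is bounded by two for every copula, so dominated convergence applies.

Fix $u\in(0,1)$ and let $v\downarrow0$. The ratio $C(u,v)/v$ tends to $1$ for Clayton and Gumbel, to $I(\theta>0)$ for Gaussian, and to $(1-e^{-\theta u})/(1-e^{-\theta})$ for Frank. Only the last limit depends on $u$. Differentiating gives

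$$\int\frac{\theta}{1-e^{-\theta}}\,e^{-\theta u}\,d\nu_{\mathrm{Fr}}=0,\qquad0<u<1;$$

the integrand is bounded in $\theta$, locally uniformly in $u$. Uniqueness of Laplace transforms yields $\nu_{\mathrm{Fr}}=0$.

Next let $v\uparrow1$. The ratio $\{u-C(u,v)\}/(1-v)$ tends to $u^{1+\theta}$ for Clayton, to $0$ for Gumbel, and to $I(\theta<0)$ for Gaussian. Thus $\int u^{1+\theta}d\nu_{\mathrm{Cl}}$ is constant. Letting $u\downarrow0$ shows that the constant is zero, so $\nu_{\mathrm{Cl}}=0$.

Now fix $w\in(0,1]$ and let $x\downarrow0$. The ratio $\{1-C(e^{-x},e^{-wx})\}/x$ tends to $(1+w^\gamma)^{1/\gamma}$ for Gumbel. It tends to $1+w$ for Gaussian, which has no tail dependence. Let $\sigma$ be $\nu_{\mathrm{Gu}}$ plus an atom at $\gamma=1$ carrying the total mass of $\nu_{\mathrm{Ga}}$. Then $\int(1+w^\gamma)^{1/\gamma}d\sigma=0$, and letting $w\downarrow0$ shows that $\sigma$ has mass zero.

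The power series for the logarithm and the exponential give

$$(1+e^{-\gamma z})^{1/\gamma}-1=\gamma^{-1}e^{-\gamma z}\psi_z(\gamma),\qquad\|\psi_z-1\|_{\mathbb A}\to0\quad(z\to\infty).\tag{S.1}$$

By Lemma 1(ii), the Laplace transform of $\gamma^{-1}\sigma$ vanishes for large $z$. Hence $\sigma=0$ and $\nu_{\mathrm{Gu}}=0$.

Only the Gaussian part remains. The orthonormal Hermite polynomials satisfy $E\{H_j(Z_1)H_j(Z_2)\}=\theta^j$ under $\Phi_\theta$. So all moments of $\nu_{\mathrm{Ga}}$ vanish, and $\nu_{\mathrm{Ga}}=0$. ∎

### S.3 Proof of Theorem 2

Put

$$\nu_f=\mu_f-\mu_f',\qquad\Delta_f=\int(C_{f,\theta}-\Pi)\,d\nu_f,\qquad\Delta=\sum_f\Delta_f=C_\mu-C_{\mu'}.$$

Let $\varepsilon\in(0,1]$ be any upper bound for $\|\Delta\|$, and put $\varepsilon_j=\varepsilon^{(1-\eta)^j}$. As $\eta$ is arbitrary, it suffices to prove (2.1) with $K\varepsilon_6$ as its last term.

Let $\mathcal C_f=\{g\in C^2(\Theta_f):g(0)=0\}$. Call $g\in\mathcal C_f$ *stable* if

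$$\Big|\int g\,d\nu_f\Big|\le K_g\,\varepsilon_6\quad\text{for all }\mu,\mu',\varepsilon .$$

The stable functions form a linear space. We show that it is dense in $\mathcal C_f$, one family at a time. By the Hahn–Banach theorem, it is enough to show that a continuous functional $\mathcal L$ on $C^2(\Theta_f)$ that annihilates them is a multiple of evaluation at zero.

**Part 1: The Gaussian family.** Use the coordinates

$$x=e^{-s},\qquad y=e^{-t},\qquad z=t-s\ge0,\qquad w=y/x=e^{-z}.$$

The Clayton and Frank copulas are holomorphic and bounded in a fixed complex neighborhood of $(x,y)=(0,0)$, uniformly over their ranges. Take $R$ from (F2). Take $s_0>s_*+R+1$ so large that this neighborhood contains $\{|x|,|y|\le 2e^{R-s_0}\}$.

Let $Q(s)=e^{-\xi(s)^2}/(2\pi)$. Lemma 2 gives

$$Q(s)=2se^{-2s}\{1+o(1)\},\qquad \frac{Q(s+2\pi i)}{Q(s)}=\exp\Big\{\frac{2\pi i}{s}+o(1/s)\Big\}.$$

After increasing $s_0$, which is then fixed, we therefore have

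$$Q(s+2\pi i)\ne Q(s)\qquad\text{for }|s-s_0|\le7.\tag{S.2}$$

Regard

$$A_f=\partial_u^2\Delta_f,\qquad B_f=y^2\partial_v^2\Delta_f$$

as functions of $s$, for fixed real $z\ge0$. Each extends holomorphically to $|s-s_0|\le R$, with a bound independent of $z$. For Clayton and Frank this follows from the choice of $s_0$.

For Gumbel, write $N=(x^\gamma+y^\gamma)^{1/\gamma}=x(1+w^\gamma)^{1/\gamma}$. Then

$$\partial_u^2C=e^{2x-N}(N_x^2-N_x-N_{xx}),\qquad\partial_v^2C=e^{2y-N}(N_y^2-N_y-N_{yy}).$$

Here $N_x,N_y\in[0,1]$ depend only on $(w,\gamma)$, and

$$N_{xx}=\frac{(\gamma-1)w^\gamma(1+w^\gamma)^{1/\gamma-2}}{x},\qquad y^2N_{yy}=x^2N_{xx}.\tag{S.3}$$

These formulas provide the bounded extension.

For Gaussian, let $\phi_\theta$ be the density of $\Phi_\theta$. Direct differentiation gives

$$Q(s)\,\partial_u^2C_{\mathrm{Ga},\theta}=Q(t)\,\partial_v^2C_{\mathrm{Ga},\theta}=-\theta\,\phi_\theta\{\xi(s),\xi(t)\}.\tag{S.4}$$

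On the disk, $\xi(s)$ is bounded and $\xi(s+z)^2=2z+o(z)$. Hence $A_{\mathrm{Ga}}$ extends, with $|A_{\mathrm{Ga}}|\lesssim e^{-z/2}$. Moreover,

$$B_{\mathrm{Ga}}=r_zA_{\mathrm{Ga}},\qquad r_z(s)=\frac{Q(s)}{e^{2(s+z)}Q(s+z)}.$$

The factor $r_z$ is uniformly bounded, and $2z\,r_z(s)\to Q(s)$ uniformly on the disk as $z\to\infty$.

We next show that the sums over $f$ are small. For real $s$ in a compact subset of $[s_0-R,\infty)$ and real $t\ge s_0-R$, each partial derivative of $C_{f,\theta}$ in $(s,t)$ is uniformly bounded. For Gaussian this holds because all derivatives of $\xi$ are bounded, by Lemma 2 and Cauchy's estimate. For the other families it is read from their formulas.

The operators $\partial_u^2$ and $y^2\partial_v^2=v^{-2}\{\partial_t^2+(1-y)\partial_t\}$ have bounded coefficients in these coordinates. So (F1), applied on unit squares, shows that $\sum_fA_f$ and $\sum_fB_f$ are $O(\varepsilon_1)$ on the real diameter. By (F2),

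$$\Big|\sum_fA_f\Big|+\Big|\sum_fB_f\Big|\lesssim\varepsilon_2\qquad(|s-s_0|\le15,\ z\ge0).\tag{S.5}$$

Now go once around the corner. Let $|s-s_0|\le7$ and $s'=s+2\pi i$. For fixed $z$, the non-Gaussian terms are single-valued functions of $x$, so they agree at $s$ and $s'$. By (S.5), both $A_{\mathrm{Ga}}(s')-A_{\mathrm{Ga}}(s)$ and $B_{\mathrm{Ga}}(s')-B_{\mathrm{Ga}}(s)$ are $O(\varepsilon_2)$. Since $B_{\mathrm{Ga}}=r_zA_{\mathrm{Ga}}$, it follows that

$$|r_z(s')-r_z(s)|\,|A_{\mathrm{Ga}}(s)|\lesssim\varepsilon_2 .$$

By (S.2), there are $c>0$ and $z_0\ge1$ such that the first factor is at least $c/z$ for $z\ge z_0$. Therefore

$$|A_{\mathrm{Ga}}|\lesssim\min(z\varepsilon_2,e^{-z/2})\lesssim\varepsilon_3\qquad(|s-s_0|\le7,\ z\ge z_0).\tag{S.6}$$

By (S.4), the function $\theta\mapsto\theta\phi_\theta(\xi_1,\xi_2)$ is stable for $(\xi_1,\xi_2)$ in a nonempty open subset of $\mathbb R^2$. If $\mathcal L$ annihilates these functions, it does so for all $(\xi_1,\xi_2)$, by analyticity. Integrating against $H_j(\xi_1)H_j(\xi_2)$ gives $\mathcal L(\theta^{j+1})=0$ for all $j\ge0$. This proves density.

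**Part 2: The Gumbel family.** By (S.5) and (S.6),

$$|A_{\mathrm{Gu}}+A_{\mathrm{Cl}}+A_{\mathrm{Fr}}|\lesssim\varepsilon_3\qquad(|s-s_0|\le7,\ z\ge z_0).\tag{S.7}$$

This range covers the circle $|x|=e^{-s_0}$. Integrate in $x$ around it, keeping $w$ fixed. The Clayton and Frank terms contribute zero. By (S.3), the residue of the Gumbel term gives

$$\Big|\int(\gamma-1)e^{-\gamma z}(1+e^{-\gamma z})^{1/\gamma-2}\,d\nu_{\mathrm{Gu}}\Big|\lesssim\min(\varepsilon_3,e^{-z})\le\varepsilon_4e^{-\eta z},$$

where the bound $e^{-z}$ comes from $\gamma\ge1$. As $z\to\infty$, $(1+e^{-\gamma z})^{1/\gamma-2}\to1$ in $\mathbb A$. After increasing $z_0$, Lemma 1(ii) yields

$$\Big|\int(\gamma-1)e^{-\gamma z}\,d\nu_{\mathrm{Gu}}\Big|\lesssim\varepsilon_4e^{-\eta z}\qquad(z\ge z_0).\tag{S.8}$$

So $\theta e^{-\theta z}$ is stable for every $z\ge z_0$. A functional annihilating these functions does so for all $z$, and hence annihilates every $\theta^{j+1}$. This proves density.

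We also need to control $\Delta_{\mathrm{Gu}}$ itself. Obtain $\tilde\nu$ from $\nu_{\mathrm{Gu}}$ by subtracting the mass $\int e^{-(\gamma-1)z_0}d\nu_{\mathrm{Gu}}$ at $\gamma=1$. The function $e^z\int e^{-\gamma z}d\tilde\nu$ vanishes at $z_0$, and by (S.8) its derivative is $O(\varepsilon_4e^{(1-\eta)z})$. Thus

$$\Big|\int e^{-\gamma z}d\tilde\nu\Big|\lesssim\varepsilon_4e^{-\eta z}\qquad(z\ge z_0).$$

By (S.1), for bounded $x$, the function

$$C_{\mathrm{Gu},\theta}(u,v)-u=u\big[\exp\big(-x\{(1+e^{-\gamma z})^{1/\gamma}-1\}\big)-1\big]$$

is $e^{-\gamma z}$ times an element of $\mathbb A$ of bounded norm. By Lemma 1(i), its $\tilde\nu$-integral is $O(\varepsilon_4)$. At $\gamma=1$ it equals $-u(1-v)$. Hence there is a bounded constant $c_\nu$, independent of $(u,v)$, such that

$$\Delta_{\mathrm{Gu}}(u,v)=c_\nu\,u(1-v)+O(\varepsilon_4),\tag{S.9}$$

uniformly for $x$ in any bounded subset of $(0,\infty)$ and $0<y\le e^{-z_0}x$.

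**Part 3: The Clayton family.** The reflection $(u,v)\mapsto(1-v,1-u)$ leaves $\Delta_{\mathrm{Fr}}$, $\Delta_{\mathrm{Ga}}$ and $u(1-v)$ unchanged. For all sufficiently small $p,q>0$, (S.9) applies at both $(p,1-q)$ and its reflection $(q,1-p)$. Therefore

$$\Delta_{\mathrm{Cl}}(p,1-q)-\Delta_{\mathrm{Cl}}(q,1-p)=O(\varepsilon_4),$$

with a constant depending on $p$ and $q$. This says that $k_\theta(p,q)-k_\theta(q,p)$ is stable, where

$$k_\theta(p,q)=\frac{p-C_{\mathrm{Cl},\theta}(p,1-q)}{pq}=\frac{1-[1+p^\theta\{(1-q)^{-\theta}-1\}]^{-1/\theta}}{q}.$$

The right side is a smooth function of $(\theta,q,P)\in[0,b]\times[0,1/2]\times[0,1]$, evaluated at $P=p^\theta$. It equals $P$ when $q=0$ and vanishes when $P=0$. In particular, as functions of $\theta$,

$$\|k_\theta(p,q)-p^\theta\|_{C^2}\lesssim q(1+\log^2p).\tag{S.10}$$

Suppose $\mathcal Lk_\theta(p,q)=\mathcal Lk_\theta(q,p)$ for all small $p,q$, and let $\Lambda(z)=\mathcal L(e^{-\theta z})$. By (S.10),

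$$|\Lambda(z')-\Lambda(z)|=O(z^2e^{-z})\qquad(z\le z'\le z+1,\ z\to\infty).$$

Thus $\Lambda(z)=c+O(e^{-z/2})$ for some $c$. Subtract $c$ times evaluation at zero from $\mathcal L$. The symmetry is preserved because $k_0=1$, and by (F3) the new functional is supported in $\theta\ge1/2$.

Now let $p\downarrow0$ with $q$ fixed. Then $\mathcal Lk_\theta(p,q)\to0$, whereas $\mathcal Lk_\theta(q,p)\to\mathcal L(q^\theta)$. So $\mathcal L(q^\theta)=0$ for all small $q$, and the new functional is zero. This proves density.

**Part 4: The Frank family.** Let $\mathcal R$ be the closed rectangle in the $(u,v)$-plane given by $|s-s_0|\le7$ and $t\ge s_0+7+z_0$, including its edge $v=1$.

By (S.9) and (F1) in the variable $u$, we have $|A_{\mathrm{Gu}}|\lesssim\varepsilon_5$ on $\mathcal R$. By (S.7), the same bound holds for $\partial_u^2(\Delta_{\mathrm{Cl}}+\Delta_{\mathrm{Fr}})$. This function has bounded derivatives of every order on $\mathcal R$. By (F1), its derivatives of order at most two are $O(\varepsilon_6)$.

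With subscripts denoting partial derivatives, define

$$\mathcal DC(u)=\frac{d^2}{du^2}\Big[C_{vv}(u,1)+u\{C_{uv}(u,1)-C_{uv}(u^2,1)\}\Big].$$

This involves only derivatives of $C_{uu}$ of order at most two, at $(u,1)$ and $(u^2,1)$. Both points lie in $\mathcal R$ when $|s-s_0|<1$.

For Clayton copulas, including $\Pi$,

$$C_{uv}(u,1)=(1+\theta)u^\theta,\qquad C_{vv}(u,1)=-(1+\theta)u(u^\theta-u^{2\theta}).$$

So $\mathcal D$ annihilates the whole Clayton family. Consequently, $\theta\mapsto\mathcal DC_{\mathrm{Fr},\theta}(u)$ is stable for $u$ in an open interval.

For Frank copulas, $C_v(u,1)=(e^{\theta u}-1)/(e^\theta-1)$ and $C_{vv}=-\theta C_v(1-C_v)$. With $\beta=\theta/(e^\theta-1)>0$, this gives $\mathcal DC_{\mathrm{Fr},\theta}=\Psi_\theta'$, where

$$\Psi_\theta(u)=-\theta\beta e^{\theta u}+2\beta^2(e^{2\theta u}-e^{\theta u})+\frac{d}{du}\big\{u\beta(e^{\theta u}-e^{\theta u^2})\big\}.$$

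If $\mathcal L$ annihilates these stable functions, the entire function $\mathcal L\Psi_\theta(u)$ is constant. Put $h(u)=\mathcal L(\beta e^{\theta u})$. Every term of $\mathcal L\Psi_\theta$ other than $-\{uh(u^2)\}'$ is of exponential type in $u$. Hence $uh(u^2)$ is of exponential type as well, so $|h(\zeta)|\le Ke^{K|\zeta|^{1/2}}$ for some $K$.

Apply (F3) to $\beta\mathcal L$ and to its reflection, for every $c<0$. It follows that $\mathcal L$ is supported at zero. If $\mathcal L\neq0$ has order $m$, then $h$ is a polynomial of degree $m$. The term $\{uh(u^2)\}'$ has degree $2m$, and all other terms have degree at most $m$. Thus $m=0$, which proves density.

**Part 5: Conclusion.** Fix $\delta'\in(0,1/4)$ and a smooth $\psi$. There is a stable $g$ with

$$|g-\psi\omega_f|\le\delta'\omega_f\quad\text{on }\Theta_f.$$

For $\omega_f=\theta$, this follows by approximating $\psi\omega_f$ in $\mathcal C_f$. For $\omega_f=\theta^2$, first fix a stable $g_1$ with $g_1'(0)=1$. Replace the approximant $g$ by $g-g'(0)g_1$, and use Taylor's formula.

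The test functions defining $d_f$ have a finite $\delta'$-net of smooth functions in the supremum norm. Therefore

$$d_f(\mu,\mu')\le2\delta'\{S_f(\mu)+S_f(\mu')\}+K\varepsilon_6 .$$

Insert $S_f(\mu')\le S_f(\mu)+d_f(\mu,\mu')$ and take $\delta'=\delta/8$. ∎

### S.4 Proof of Theorem 3

Let $U_{ki}=F_k(Y_{ki})$, and let $G_J$ be the empirical distribution function of $(U_{1i},U_{2i})$, $i\in J$. For fixed $(u,v)$, the variables

$$I(U_{1i}\le u,\,U_{2i}\le v)-C_{\mu_i}(u,v)$$

are martingale differences with conditional range of length one.

Put $e_J=(3\log T/|J|)^{1/2}$. Apply the Azuma–Hoeffding inequality to at most $T^2$ periods and to the $T^2$ points $(j/T,l/T)$. With probability at least $1-2T^{-2}\ge1-1/T$, we have $|G_J-C_{\bar\mu_J}|\le e_J$ at all these points, for all $J$. Since $G_J$ is monotone and copulas are 1-Lipschitz in each variable,

$$\|G_J-C_{\bar\mu_J}\|\le e_J+2/T.$$

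The margins of the full sample give $|R_{ki}/(T+1)-U_{ki}|\le e_J+2/T$ for all $k,i$. Using monotonicity and the Lipschitz property again,

$$\|\hat C_J-C_{\bar\mu_J}\|\le3e_J+6/T\le\varepsilon_J\quad\text{for all }J.\tag{S.11}$$

With residuals as in Section 2.3, the bound for each scaled rank increases by at most $2D$, which adds $4D$ to (S.11).

Part (a) is immediate from (S.11). If $f$ is not selected, some $\mu$ with $S_f(\mu)=0$ has $\|C_\mu-C_{\bar\mu_J}\|\le2\varepsilon_J$. Theorem 2 then gives $S_f(\bar\mu_J)\le K\varepsilon_J^{1-\eta}$, which proves (b). Finally, $\|C_{\hat\mu_J}-C_{\bar\mu_J}\|\le2\varepsilon_J$, and Theorem 2 gives (c). ∎

### S.5 Proof of Theorem 4

Let $c_{f,\theta}$ denote the copula densities. The Frank density is bounded, and the Gaussian density is square integrable. Also,

$$c_{\mathrm{Cl},\theta}=(1+\theta)\frac{C^{1+2\theta}}{(uv)^{1+\theta}}\le\frac{1+\theta}{\max(u,v)},\qquad c_{\mathrm{Gu},\theta}=\frac{C}{uv}N_xN_y\Big(1+\frac{\gamma-1}{N}\Big),\tag{S.12}$$

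where $C$ is the corresponding copula. Since $C/(uv)\le1/\max(u,v)$ and $N\ge1-\min(u,v)$, all four densities lie in $L^p$ for every $p<2$.

If $c$ and $c'$ are densities and $c$ is bounded below by a positive constant, then for $1\le p\le2$,

$$\int(\sqrt c-\sqrt{c'})^2\lesssim\int\min(|c-c'|,|c-c'|^2)\le\int|c-c'|^p.\tag{S.13}$$

The squared Hellinger distance between the two samples is therefore $O(T\lambda^p)$. This tends to zero when $p<2$ is close enough to two. ∎

### S.6 Proof of Theorem 5

The function $(1+w^\gamma)^{1/\gamma}$ is holomorphic in $\gamma$ near $[1,1+b]$, with derivative bounded uniformly in $w\in(0,1]$. This follows from the boundedness of $w^{1/2}\log w$. In a small enough neighborhood its real part is positive, so $|C_{\mathrm{Gu},\theta}(u,v)|\le1$ there.

**(a)** By (S.11), it suffices to show that the total mass of each $\nu_f$ is $O(\varepsilon^\kappa)$, in the notation of Section S.3. Choose $\eta$ so that $\varepsilon_4\le\varepsilon^{1/2}$.

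Let $g$ be holomorphic and bounded by one in a fixed neighborhood of $[1+a,1+b]$. Apply Bernstein's theorem on polynomial approximation of analytic functions (DeVore and Lorentz, 1993, Chapter 7) to $g(\gamma)e^{\gamma z_0}/(\gamma-1)$, in the variable $e^{-\gamma}$. It gives polynomials of degree $n$ with error $O(r_0^n)$, for some $r_0<1$. These are uniformly bounded on a fixed interval, so their coefficients have absolute sum $O(M_0^n)$, for some $M_0>1$.

Using (S.8) at $z=z_0,\dots,z_0+n$, with $n$ a small multiple of $\log(1/\varepsilon)$, we obtain

$$\Big|\int g\,d\nu_{\mathrm{Gu}}\Big|\lesssim r_0^n+M_0^n\varepsilon^{1/2}\lesssim\varepsilon^{\kappa_1}$$

for some $\kappa_1\in(0,1)$. Taking $g=1$ settles the Gumbel weight. Taking $g=C_{\mathrm{Gu},\theta}(u,v)$ gives

$$\Big\|\sum_{f\ne\mathrm{Gu}}\int C_{f,\theta}\,d\nu_f\Big\|\lesssim\varepsilon^{\kappa_1}.\tag{S.14}$$

For small $r$, put $q=r^m$, where $m$ is a large constant depending on $a$. The conditional probability of $r<U\le1-r$ is as follows, uniformly in the level.

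| Family | Given $V\le q$ | Given $V>1-q$ |
|---|---|---|
| Frank | $1+O(r)$ | $1+O(r)$ |
| Clayton | $O(r)$ | $1+O(r)$ |
| Gaussian | $O(r)$ | $O(r)$ |

The entries $1+O(r)$ hold because the density is bounded on the corresponding strip. For Clayton and $v\le q$,

$$P(U>r\mid V=v)=1-\{1+v^\theta(r^{-\theta}-1)\}^{-1-1/\theta}\lesssim(q/r)^a.$$

The Gaussian entries follow from the conditional normal law, since $a|\Phi^{-1}(q)|\ge2|\Phi^{-1}(r)|$ for large $m$.

By (S.14), the total mass of $\nu_{\mathrm{Fr}}$, and then that of $\nu_{\mathrm{Cl}}$, is $O(r+\varepsilon^{\kappa_1}/q)$. Take $r=\varepsilon^{\kappa_1/(m+1)}$. The Gaussian mass has the same bound because the four masses sum to zero.

**(b)** Let $\Omega=\{\theta\in\mathbb C:\operatorname{dist}(\theta,[0,b])<\tau\}$, with $\tau\le1/4$ small. The Frank and Gumbel densities extend holomorphically in $\theta$ to $\Omega$, and the Frank density stays bounded.

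For real $\gamma\in[1,1+b]$ we have $N\ge2^{1/(1+b)-1}(x+y)$, and this constant exceeds $1/2$. By (S.12), for small $\tau$ there is $c_0>0$ such that

$$\sup_{\theta\in\Omega}|c_{\mathrm{Gu},\theta}|\lesssim(y/x)^{-\tau}(1+1/x)\,e^{(1/2-c_0)(x+y)}\qquad(y\le x),$$

and symmetrically for $x\le y$. Since $du\,dv=e^{-x-y}dx\,dy$, the two families have a common envelope $E$ on $\Omega$ that lies in $L^p$ for every $p<2$.

Let $\chi$ map $\Omega$ conformally onto the unit disk, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry it is real and increasing on the real axis. Take $n$ equally spaced points $z_j$ spanning $[\chi(a),\chi(b)]$, and put

$$B(z)=\prod_{j=1}^n\frac{z-z_j}{1-z_jz},\qquad\alpha_j=-\frac{B(0)}{z_jB'(z_j)},\qquad r=\chi(b)<1.$$

For bounded holomorphic $h$ on the disk, the residue theorem applied to $B(0)h(z)/\{zB(z)\}$ gives

$$\Big|h(0)-\sum_j\alpha_jh(z_j)\Big|\le|B(0)|\sup|h|\le r^n\sup|h|.\tag{S.15}$$

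By equal spacing, $|B'(z_j)|\ge\prod_{l\ne j}|z_j-z_l|\ge c_1^n$ for some $c_1>0$. Hence $\sum_j|\alpha_j|\le M^n$ for some $M>1$.

Let $\sigma_n$ place mass $M^{-n}\alpha_j$ at $\chi^{-1}(z_j)\in[a,b]$. Its total variation is at most one. By (S.15), its total mass is $M^{-n}\{1+O(r^n)\}$. Since both families equal $\Pi$ at zero, (S.15) also gives

$$\Big|\int(c_{\mathrm{Gu},\theta}-c_{\mathrm{Fr},\theta})\,d\sigma_n\Big|\le2(r/M)^nE.$$

Let $\mu$ assign $\sigma_n^+/2$ to Gumbel and $\sigma_n^-/2$ to Frank, and let $\mu'$ do the reverse. In both, place the remaining mass, which is at least $1/2$, on the Frank copula with level $a$. Both densities are then bounded below, and the Gumbel weights differ by at least $M^{-n}/4$ for large $n$.

Choose $p<2$ so close to two that $(r/M)^p=M^{-2-\zeta}$ with $\zeta>0$. By (S.13), the squared Hellinger distance between the samples is $O(TM^{-(2+\zeta)n})$. Take the smallest $n$ for which this bound forces the total variation distance to be at most $1/2$. Then $M^{-n}$ is of order $T^{-1/(2+\zeta)}$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) proves the claim with $\kappa'=1/(2+\zeta)$. ∎
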